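\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,adjustbox}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\coh}[1]{\ket{\mathrm{c}(#1)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sample--Communication Trade-offs for\\ Pure-State Trace Distance and Fidelity via Coherent States}
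\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang showed that $\Theta(1/\eps^2)$ samples determine the trace distance and square root fidelity of two pure states to additive error $\eps$. They asked what happens when the states are in different laboratories and quantum communication is limited. For $d$-dimensional states and any sample budget $C/\eps^2\le N\le\sqrt d$, we show that
\[
\Theta\Bigl(\frac1\eps\log\Bigl(1+\frac{d}{\eps N^2}\Bigr)\Bigr)
\]
qubits of communication are necessary and sufficient for either quantity. For fidelity, this formula holds for all larger $N$ as well, up to a factor $\log(1/\eps)$ and an additive constant. Without quantum communication, the sample complexity is $\Theta(\sqrt d/\eps^2)$ for trace distance and $\Theta(1/\eps^2+\sqrt d/\eps)$ for fidelity. The optimal $O(1/\eps^2)$ samples remain attainable with $O(\sqrt d\log d)$ qubits for trace distance and $O(d^{1/3}\log d)$ qubits for fidelity, however small $\eps$ is. The protocols rest on a dimension reduction for many copies at once and on a method for counting singlets with little entanglement.
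\end{abstract}

\noindent\textbf{Keywords: sample complexity, quantum communication, trace distance, fidelity, pure states, coherent states, polynomial method.}

\tableofcontents

\section{Introduction}

The square root fidelity and the trace distance of pure states $\ket\varphi,\ket\psi\in\CC^d$ are
\[
\F=\abs{\langle\varphi|\psi\rangle},\qquad \T=\sqrt{1-\F^2}.
\]
An estimate of $\F^2$ to error $\eps^2$ gives both to error $\eps$, but with the SWAP test this takes $O(1/\eps^4)$ samples. The main theorem of Wang and Zhang \cite{WZ24} reduces this to the optimal $O(1/\eps^2)$.

Their estimator acts coherently on copies of both states. Suppose instead that Alice holds $\ket\varphi^{\otimes N}$ and Bob holds $\ket\psi^{\otimes N}$, as happens when two devices are compared. They may use arbitrary local operations and classical communication (LOCC). They start without entanglement and may send at most $q$ qubits in total, in either direction. For $X\in\{\T,\F,\F^2\}$, let $\Q_X(d,\eps,N)$ be the least $q$ with which they can estimate $X$ to additive error $\eps$, with probability at least $2/3$ on every input.

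In this language, the theorem of \cite{WZ24} says that $\Q_\T$ and $\Q_\F$ are finite once $N\ge C/\eps^2$. Splitting its circuit between the parties costs $O(\eps^{-1}\log d)$ qubits. At the other extreme, $\F^2$ takes $\Theta(1/\eps^2+\sqrt d/\eps)$ samples under LOCC \cite{ALL22}. In between, the bounds of Arunachalam and Schatzki \cite{AS25} for $\F^2$ leave the saving in samples due to $q$ qubits anywhere from $2^{\Omega(\eps^2q)}$ to $2^{O(q)}$. Question~3 in the conclusion of \cite{WZ24} asks for the trade-off for $\T$ and $\F$:
\begin{center}
\emph{How many qubits must be exchanged to estimate $\T$ and $\F$ from $N$ samples?}
\end{center}

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $C,\eps_0>0$ such that the following holds for $d\ge2$, $0<\eps\le\eps_0$ and $N\ge C/\eps^2$. Put
\[
B=\frac1\eps\log\Bigl(1+\frac d{\eps N^2}\Bigr).
\]
\begin{enumerate}
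\item If $N\le\sqrt d$, then $\Q_\T=\Theta(B)$ and $\Q_\F=\Theta(B)$.
\item For every $N$, $\Q_\F+1=\Omega(B)$ and $\Q_\F=O(B\log(1/\eps))$.
\item For every $N$, including the optimal $N=O(1/\eps^2)$,
\[
\Q_\T=O\bigl(\min\{1/\eps,\sqrt d\}\log d\bigr),\qquad
\Q_\F=O\bigl(\min\{1/\eps,d\eps^2\}\log d\bigr)=O(d^{1/3}\log d).
\]
\item With $q=0$, the sample complexity is $\Theta(\sqrt d/\eps^2)$ for $\T$ and $\Theta(1/\eps^2+\sqrt d/\eps)$ for $\F$.
\end{enumerate}
All statements about $\F$ hold for $\F^2$ too.
\end{theorem}

Item~3 strengthens the theorem of \cite{WZ24} at its own sample complexity, and the other items extend it to all sample budgets. Item~1 shows that the exponent left open in \cite{AS25} is $\Theta(\eps q)$. Item~2 shows a second regime: for $q\le1/\eps$, the LOCC term $\sqrt d/\eps$ shrinks by a factor of about $\sqrt q$. Item~4 separates the two measures, which cost the same in a single laboratory. Table~\ref{tab} gives a comparison.

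One range is not settled. For trace distance with $N>\sqrt d$ and growing $q$, our bounds (Theorems~\ref{thm:few} and~\ref{thm:lower}) differ by a factor polynomial in $q$.

\begin{table}[htp]
\centering
\caption{Distributed estimation for pure states. The middle column lists consequences of earlier theorems.}\label{tab}
\adjustbox{max width=\textwidth}{
\begin{tabular}{lll}
\toprule
Resource & Earlier & This work\\
\midrule
Qubits for $\F^2$, $N\le\sqrt d$ & $\Omega(\log\frac d{\eps N^2})$, $O(\eps^{-2}\log\frac{d\log d}{\eps N^2})$ \cite{AS25} & $\Theta(\eps^{-1}\log\frac d{\eps N^2})$, also for $\T,\F$\\
Qubits for $\T$, $N=O(\eps^{-2})$ & $O(\eps^{-1}\log d)$ \cite{WZ24} & $O(\min\{\eps^{-1},\sqrt d\}\log d)$\\
Qubits for $\F$, $N=O(\eps^{-2})$ & $O(\eps^{-1}\log d)$ \cite{WZ24} & $O(\min\{\eps^{-1},d\eps^2\}\log d)$\\
Samples for $\T$, $q=0$ & $\Omega(\eps^{-2}+\sqrt d/\eps)$, $O(\eps^{-4}+\sqrt d/\eps^2)$ \cite{ALL22} & $\Theta(\sqrt d/\eps^2)$\\
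Samples for $\F$, $q=0$ & $\Omega(\eps^{-2}+\sqrt d/\eps)$, $O(\eps^{-4}+\sqrt d/\eps^2)$ \cite{ALL22} & $\Theta(\eps^{-2}+\sqrt d/\eps)$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Organization of this paper.}
Sections~\ref{sec:tech} and~\ref{sec:related} describe the ideas and the literature, and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:reduce} gives the protocol for few samples. Sections~\ref{sec:count} and~\ref{sec:algo} give the protocol for few qubits. Section~\ref{sec:opt} proves the lower bounds and assembles Theorem~\ref{thm:main}.

\section{Techniques}\label{sec:tech}

A Poisson number of copies of a pure state is the same as a coherent state of $d$ bosonic modes with a random global phase. Coherent states are product states across the modes, so all our arguments can treat one coordinate at a time.

\subsection{Dimension reduction for many copies}

The estimator of \cite{WZ24} needs $m=O(1/\eps^2)$ identical copies of each state. Projecting copies one by one onto a fixed random subspace of dimension $D$ would cost $md/D$ samples. We instead let each party apply a filter to every mode, and keep the modes on which both filters succeed. The filter is the noiseless amplifier of Ralph and Lund \cite{RL09}. It gives $m$ copies in a common random subspace from only $O(m\sqrt{d/D})$ samples.

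\subsection{Counting singlets with little entanglement}

If each mode is truncated to a qubit, the distance between two coherent states shows up as the number $L$ of singlets among $M$ qubit pairs. Local Pauli measurements estimate $L$ to error $O(\sqrt M)$. We reduce this to $O(\sqrt L+\sqrt{M/j})$ with $O(j\log M)$ qubits. A shared state lets the parties read all $M$ Bell labels with additive noise, without changing the labels. We choose it so that the \emph{number} of correctly read labels is unusually concentrated. A second, local measurement then converts this knowledge into an estimate of $L$.

The readout follows the implementation of nonlocal gates from weakly entangled states in \cite{CDKL01}, and the shared state is analogous to a spin-squeezed state \cite{KU93}. Treating Bell states as classical labels goes back to \cite{BDSW96}.

\subsection{Optimality}

We draw the coordinates of the two inputs as Gaussians with covariance $w$. The partial transpose of the averaged input extends holomorphically to complex $w$, with a trace norm that we can bound. As a result, the acceptance probability of a $q$-qubit protocol is close to a polynomial of low degree in $w$, whatever the amount of classical communication. Fidelity probes this polynomial inside its interval of boundedness, where Bernstein's inequality applies. Trace distance probes it at an endpoint, where Markov's inequality applies. The argument is in the spirit of the polynomial method \cite{BBC+01} and its use in communication complexity \cite{Raz03}.

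\section{Related Work}\label{sec:related}

\paragraph{One laboratory.}
Optimal measurements for the overlap of pure states were studied in \cite{FRS+20}. Since \cite{WZ24}, optimal estimators have been found when only one state is pure \cite{LWY26,LW26}. For two mixed states of bounded rank, see the upper bounds in \cite{LT26}, the lower bounds in \cite{Wan26}, and the tight bound for trace distance in \cite{CGW26}. These results allow joint operations on both inputs. For two pure states, the rate $\Theta(1/\eps^2)$ cannot be improved in that model.

\paragraph{Two laboratories.}
The closest work is \cite{AS25}, which treats $\F^2$ in our model and essentially settles constant $\eps$. For general $\eps$, it gives a lower bound of $\Omega(\eps^{-2}+\eps^{-1}\sqrt{d/2^q})$ samples. It also gives a protocol with $O(\eps^{-2}\sqrt{d/D})$ samples and $O(\eps^{-2}\log D)$ qubits for $D=\Omega(\eps^{-2}\log d)$. Two ideas used here come from that paper: finding common random subspaces through collisions, and charging a factor $2^{O(q)}$ for entanglement in a lower bound. Its collisions yield single copies in different subspaces, whereas ours yield many copies in one subspace.

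One-way protocols with a communication budget per copy were studied in \cite{GHYZ24}, and random projections for multi-copy algorithms in \cite{LTK26}. A recent preprint \cite{CF26} shows that, with classical feedback, estimating a bounded joint observable from $\Theta(\eps^{-2})$ pairs of registers costs $\Theta(\eps^{-1}\log d)$ qubits in the worst case when $d\ge\eps^{-2}$. For large $d$ this agrees with the endpoint $N=\Theta(\eps^{-2})$ of our trade-off, and we claim no priority for that endpoint. Coherent-state encodings have been used before in communication protocols \cite{AL14} and in sample lower bounds \cite{Nai26}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\eps$ is at most a small absolute constant. ``With high probability'' means with probability $1-\delta$ for an arbitrarily small constant $\delta$, on which the protocol and the hidden constants may depend. Local computation is not charged.

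If $u_i$ is the squared modulus of coordinate $i$ of a Haar-random unit vector in $\CC^d$, then $(u_i)$ is uniform on the simplex, and
\begin{equation}\label{eq:haar}
\E u_i=1/d,\qquad \E u_i^k\le k!/d^k.
\end{equation}
We use two classical inequalities for a real polynomial $P$ of degree $k$ \cite{BE95}. If $\abs P\le1$ on $[-r,r]$, then $\abs{P'(x)}\le k/\sqrt{r^2-x^2}$ there (Bernstein). If $\abs P\le1$ on an interval of length $r$, then $\abs{P'}\le2k^2/r$ there (Markov).

\subsection{Coherent states}

For $\alpha\in\CC^d$, the coherent state in the Fock space $\bigoplus_k\mathrm{Sym}^k(\CC^d)\cong\ell^2(\mathbb N)^{\otimes d}$ is
\[
\coh\alpha=e^{-\Abs\alpha^2/2}\bigoplus_{k\ge0}\frac{\alpha^{\otimes k}}{\sqrt{k!}}
=\bigotimes_{i=1}^d\Bigl(e^{-\abs{\alpha_i}^2/2}\sum_{k\ge0}\frac{\alpha_i^k}{\sqrt{k!}}\ket k\Bigr).
\]
Without knowing $\alpha$, one can map it to $\coh{U\alpha+v}$ for a known unitary $U$ and vector $v$, or split it into $\coh{\alpha/\sqrt t}^{\otimes t}$. A heterodyne measurement returns $\alpha+Z$, where $Z$ has density $\pi^{-d}e^{-\Abs z^2}$. Measuring the total photon number gives $k\sim\mathrm{Poi}(\Abs\alpha^2)$ and leaves $k$ copies of $\alpha/\Abs\alpha$.

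Conversely, $\mathrm{Poi}(\Lambda)$ copies of $\ket\varphi$ form the uniform mixture over $\theta$ of $\coh{\sqrt\Lambda e^{i\theta}\varphi}$. With high probability this uses $O(\Lambda)$ samples. Since $\T$ and $\F$ do not depend on global phases, we condition on the phases and absorb them into $\varphi,\psi$. Thus $O(\Lambda)$ samples provide Alice with $\coh{\sqrt\Lambda\varphi}$ and Bob with $\coh{\sqrt\Lambda\psi}$.

\subsection{The estimator of Wang and Zhang}

\begin{theorem}[{From \cite[Theorems 7.1 and 8.1]{WZ24}}]\label{thm:wz}
Both $\T$ and $\F$ can be estimated to error $\eps$ with probability $0.9$ using $O(1/\eps^2)$ samples and $O(\eps^{-1}\log d)$ qubits. Each of $\T,\F,\F^2$ requires $\Omega(1/\eps^2)$ samples, even with unlimited communication.
\end{theorem}

Only the communication count is not stated there. Their circuit has $O(1/\eps)$ controlled reflections. Each is simulated by a channel on $\lceil\log_2d\rceil+1$ qubits that consumes copies of just one input. Alice runs the circuit, and sends these qubits to Bob and back for each reflection about $\ket\psi$. A median of repetitions raises the success probability to $0.9$.

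\section{Estimation with Dimension Reduction}\label{sec:reduce}

\subsection{The filter}

Suppose the parties hold two coherent states, and let $1\le D\le d$. The \emph{$D$-filter} is the following LOCC procedure. They apply a common Haar-random unitary $U$; call the resulting amplitudes $\alpha,\beta$. On each mode, each party performs a two-outcome measurement whose success has Kraus operator
\[
\gamma\proj0+\proj1,\qquad\gamma=(D/d)^{1/4}.
\]
They keep the set $S$ of modes on which both succeed. Given $U$, the modes behave independently, and the unnormalized state of a kept mode $i$ is
\begin{equation}\label{eq:filter}
e^{-(\abs{\alpha_i}^2+\abs{\beta_i}^2)/2}\,(\gamma\ket0+\alpha_i\ket1)\otimes(\gamma\ket0+\beta_i\ket1).
\end{equation}

\begin{lemma}\label{lem:reduce}
There is a constant $C_0$ such that, for integers $m\ge1$ and $C_0m^2\le D\le d/2$, an LOCC protocol using $O(m\sqrt{d/D})$ samples has output within trace distance $0.1$ of a mixture of states $\ket{\varphi'}^{\otimes m}\otimes\ket{\psi'}^{\otimes m}$. Here $\varphi',\psi'\in\CC^{2D}$, and their trace distance and fidelity are within $O(1/\sqrt D)$ of those of $\varphi,\psi$.
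\end{lemma}

\begin{proof}
Let $p=\gamma^4=D/d$, and let $\lambda$ be a large constant multiple of $m$. Prepare coherent states with $\Lambda=\lambda/\sqrt p$ and apply the $D$-filter. Put $x=\alpha/\gamma$ and $y=\beta/\gamma$. Then $\Abs x^2=\Abs y^2=\lambda/p$, so $\E\abs{x_i}^{2k}$ and $\E\abs{y_i}^{2k}$ are at most $k!(\lambda/D)^k$. We may assume $\lambda\le D$. We make two replacements.

First, by \eqref{eq:filter}, mode $i$ is kept with probability $p(1+t_i)$, where
\[
1+t_i=e^{-\gamma^2(\abs{x_i}^2+\abs{y_i}^2)}(1+\abs{x_i}^2)(1+\abs{y_i}^2),\qquad
\abs{t_i}\le\abs{x_i}^2+\abs{y_i}^2+\abs{x_iy_i}^2.
\]
The relative entropy of this Bernoulli law from $\mathrm{Bernoulli}(p)$ is at most $pt_i^2/(1-p)\le2pt_i^2$. By Cauchy--Schwarz, $\E t_i^2=O(\lambda^2/D^2)$, so the sum over $i$ has mean $O(\lambda^2/D)$. By Pinsker's inequality, at a cost of $O(\lambda/\sqrt D)$ in trace distance, we may suppose that $S$ contains each mode independently with probability $p$, independently of $U$.

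Second, the normalization of $\ket0+x_i\ket1$ has squared overlap $e^{-\abs{x_i}^2}(1+\abs{x_i}^2)\ge1-\abs{x_i}^4/2$ with $\coh{x_i}$. Also $\E\sum_{i\in S}(\abs{x_i}^4+\abs{y_i}^4)=O(\lambda^2/D)$. At a further cost of $O(\lambda/\sqrt D)$, we may suppose that the kept state is $\coh{x_S}\otimes\coh{y_S}$. For large $C_0$, the two costs total at most $0.05$.

Let $V\colon\CC^2\to\CC^d$ be an isometry whose range contains $\varphi,\psi$, and let $v_i^\dagger$ be the rows of $UV$. Put $G=p^{-1}\sum_{i\in S}v_iv_i^\dagger$. Given $U$, this is a sum of independent matrices with mean $I$. Hence, in Frobenius norm,
\[
\E\Abs{G-I}_2^2\le p^{-1}\sum_i\E\Abs{v_i}^4\le8/D.
\]
So with high probability $\Abs{G-I}=O(1/\sqrt D)$ and $\abs S\le2D$. Let $\varphi',\psi'$ be the normalizations of $x_S,y_S$. By polar decomposition, they are the images under one isometry of the normalizations of $G^{1/2}V^\dagger\varphi$ and $G^{1/2}V^\dagger\psi$. Both $\T$ and $\F$ are $1$-Lipschitz in each unit vector, so they change by $O(1/\sqrt D)$.

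Finally, $\Abs{x_S}^2,\Abs{y_S}^2\ge\lambda/2$ on this event. Measuring the photon numbers therefore gives each party at least $m$ copies with high probability.
\end{proof}

\subsection{A protocol with few samples}

\begin{theorem}\label{thm:many}
For $N\ge C/\eps^2$, both $\Q_\T$ and $\Q_\F$ are $O\bigl(\eps^{-1}\log\bigl(\eps^{-1}(1+d/N^2)\bigr)\bigr)$.
\end{theorem}

\begin{proof}
Let $m=\Theta(1/\eps^2)$ be the number of samples in Theorem~\ref{thm:wz} for error $\eps/2$. Let $D=\lceil C_1m^2(1+d/N^2)\rceil$ for a large constant $C_1$. If $D>d/2$, apply Theorem~\ref{thm:wz} directly. Otherwise apply it after Lemma~\ref{lem:reduce}, which uses $O(N/\sqrt{C_1})\le N$ samples and changes $\T,\F$ by at most $\eps/2$. In both cases the protocol sends $O(\eps^{-1}\log D)$ qubits and succeeds with probability at least $0.8$.
\end{proof}

\section{Counting Singlets}\label{sec:count}

Let $\mathbb G=\mathbb F_2^2$, with the form $[u,v]=u_1v_2+u_2v_1$. Let $P_0=I$, and assign $iX,iY,iZ$ to the nonzero $u\in\mathbb G$ as $P_u$. Let $\ket{\Psi_0}=(\ket{01}-\ket{10})/\sqrt2$ be the singlet and $\ket{\Psi_\ell}=(P_\ell\otimes I)\ket{\Psi_0}$. Since $\det P_u=1$ and $P_uP_\ell=(-1)^{[u,\ell]}P_\ell P_u$,
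\begin{equation}\label{eq:bell}
(P_u\otimes P_u)\ket{\Psi_\ell}=(-1)^{[u,\ell]}\ket{\Psi_\ell}.
\end{equation}
We extend this notation to $u,\ell\in\mathbb G^M$, for $M$ qubit pairs shared by Alice and Bob. The number of singlets is $L=\#\{i:\ell_i=0\}$.

\begin{theorem}\label{thm:count}
Let $M\ge2$ and $j\ge1$. For each guarantee below, there is a protocol sending $O(j\log M)$ qubits whose output $\widehat L$ on any $\ket{\Psi_\ell}$ satisfies it with high probability:
\begin{itemize}
\item[(a)] $\abs{\widehat L-L}=O(\sqrt L+\sqrt{M/j})$, provided $j\le M^{1/3}$;
\item[(b)] $\abs{\widehat L-L}=O(\sqrt{LM}/j+M/j^2)$.
\end{itemize}
The POVM of $\widehat L$ is diagonal in the Bell basis.
\end{theorem}

By the last assertion, on an arbitrary input we may analyze $\widehat L$ as if a Bell measurement had first determined $L$. Part (b) is quantum counting, distributed as in \cite{BCW98}. Part (a) is the new ingredient.

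\subsection{A concentrated noise distribution}

For $e\in\mathbb G^M$, let $t_i(e)=\mathbf 1[e_i=0]-1/4$ and $W=\sum_it_i$.

\begin{lemma}\label{lem:noise}
If $M\ge12j^3$, there is a permutation-invariant $h\colon\mathbb G^M\to\mathbb R$ that is a sum of functions of at most $6j$ coordinates each, such that $\E h^2=1$ and $\E W^2h^2=O(M/j)$ under the uniform distribution.
\end{lemma}

\begin{proof}
Let $\sigma^2=3/16$. The functions $\pi_k=\binom Mk^{-1/2}\sum_{\abs S=k}\prod_{i\in S}(t_i/\sigma)$ are orthonormal. From $t_i^2=\sigma^2+t_i/2$ we get the Krawtchouk recurrence
\[
W\pi_k=a_{k+1}\pi_{k+1}+\tfrac k2\pi_k+a_k\pi_{k-1},\qquad a_k=\sigma\sqrt{k(M-k+1)}.
\]
Let $c_k=\max\{0,j-\abs{k-2j}\}$ and $h_0=\sum_k(-1)^kc_k\pi_{2k}$. Then $\E h_0^2=\Theta(j^3)$, and
\[
\E W^2h_0^2=\sum_kk^2c_k^2+\sum_{k=j}^{3j-1}(c_ka_{2k+1}-c_{k+1}a_{2k+2})^2.
\]
For $2j\le l\le6j$ we have $a_l=\Theta(\sqrt{jM})$ and $\abs{a_{l+1}^2-a_l^2}\le M$, so $\abs{a_{l+1}-a_l}=O(\sqrt{M/j})$. Since $c_k\le j$ and $\abs{c_{k+1}-c_k}\le1$, each term of the second sum is $O(jM)$. The total is $O(j^5+j^2M)=O(j^2M)$. Normalizing $h_0$ gives $h$.
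\end{proof}

\subsection{The counting protocols}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(a) Add pairs $\ket{00}$, which contain no singlets, to increase $M$ by a factor of $12$. Write the function of Lemma~\ref{lem:noise} as $h(e)=\sum_u\hat h(u)(-1)^{[u,e]}$. Then $\sum_u\hat h(u)^2=1$, and at most $(4M)^{6j}$ coefficients are nonzero. So $O(j\log M)$ qubits suffice to share
\[
\sum_u\hat h(u)\ket u_A\ket u_B.
\]
Everything after this is LOCC.

Controlled on their own register $u$, each party applies $P_u$ to their $M$ qubits. Each then measures that register in the basis $\{2^{-M}\sum_u(-1)^{[u,o]}\ket u\}_o$. By \eqref{eq:bell}, outcomes $o_A,o_B$ multiply $\ket{\Psi_\ell}$ by the scalar $4^{-M}h(\ell+o_A+o_B)$. Hence the pairs are unchanged, and
\[
o:=o_A+o_B=\ell+e,\qquad\Pr[e]=4^{-M}h(e)^2.
\]

For each $i$ with $o_i\ne0$, both parties measure their qubit in the eigenbasis of $P_{o_i}$. The product of the two eigenvalues is $(-1)^{[o_i,\ell_i]}$, which is $1$ exactly when $\ell_i\in\{0,o_i\}$. Let $Y_i=1$ if $o_i\ne0$ and this product is $1$, and let $Y_i=0$ otherwise. The POVM of $(o,Y)$ is Bell-diagonal. The output is
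\[
\widehat L=2\sum_i(Y_i-1/4).
\]

If $\ell_i\ne0$, then $Y_i=\mathbf 1[e_i=0]$. If $\ell_i=0$, then $Y_i=\mathbf 1[e_i\ne0]$. Therefore
\[
\widehat L-L=2W-4W_0,\qquad W_0=\sum_{i:\ell_i=0}t_i.
\]
Under the law of $e$ we have $\E W^2=O(M/j)$. This law is exchangeable, so $M(M-1)\E t_1t_2\le\E W^2$, and
\[
\E W_0^2=L\E t_1^2+L(L-1)\E t_1t_2\le L+\E W^2.
\]
Thus $\E(\widehat L-L)^2=O(L+M/j)$, which proves (a).

(b) Swapping the two qubits of pair $i$ multiplies $\ket{\Psi_\ell}$ by $(-1)^{\mathbf 1[\ell_i=0]}$. This phase oracle, with a control qubit, costs $O(\log M)$ qubits per query. Alice swaps her $i$th qubit with a carrier and sends the carrier, index and control to Bob. He performs the controlled swap with his $i$th qubit and returns them, and Alice repeats her swap. Amplitude estimation with $O(j)$ queries estimates a marked fraction $a$ to error $O(\sqrt a/j+1/j^2)$ with high probability \cite[Theorem 12]{BHMT02}. Take $a=L/M$. The circuit is block diagonal in $\ell$.
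\end{proof}

\section{The Algorithm}\label{sec:algo}

\subsection{Distance between coherent states}

In the next two lemmas, Alice has three copies of $\coh\alpha$, Bob has three copies of $\coh\beta$, and $s=\Abs{\alpha-\beta}^2$.

\begin{lemma}\label{lem:bright}
With $O((j-1)\log d)$ qubits, they can estimate $s$ with high probability to error
\begin{itemize}
\item[(a)] $O(\sqrt s+\sqrt{d/j})$, if $1\le j\le d^{1/3}$;
\item[(b)] $O(\sqrt{sd}/j+d/j^2)$, if $1\le j\le\sqrt d$.
\end{itemize}
\end{lemma}

\begin{proof}
Heterodyne the first copies, with outcomes $\hat\alpha,\hat\beta$. The statistic $s_0=\Abs{\hat\alpha-\hat\beta}^2-2d$ has mean $s$ and variance $4(s+d)$. This proves the lemma when $j=1$ or $d$ is bounded. For large $d$, with high probability $\abs{s_0-s}=O(\sqrt{s+d})\le(s+d)/100$. If $s_0\ge d/20$, then $s=\Omega(d)$ and we output $s_0$, whose error is $O(\sqrt s)$. It remains to give an estimator for $s\le d/10$.

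Apply a common Haar-random $U$ and put $\delta=U(\alpha-\beta)$. Alice heterodynes her second copy and announces $U\alpha+Z$. Both subtract this vector from their third copy, which leaves amplitudes $-Z$ and $-Z-\delta$. On each mode, each party measures whether there is at most one photon. If either finds more, both reset the mode to $\ket0$. This gives $d$ qubit pairs.

Given $U$, the events that the pairs are singlets are independent, with probabilities
\[
\frac{\abs{\delta_i}^2}2\E e^{-\abs{Z_i}^2-\abs{Z_i+\delta_i}^2}=\frac16f(\abs{\delta_i}^2),\qquad f(t)=te^{-2t/3}.
\]
Write $\abs{\delta_i}^2=su_i$. Then $\E[6L]=\xi(s):=d\E f(su_1)$ is a known function of $s$ alone. Since $f'(t)\ge1-4t/3$, \eqref{eq:haar} gives $\xi'(s)\ge1-8s/(3d)\ge1/2$ on $[0,d/10]$.

We have $\Var(6L\mid U)\le6s$. Also $\E[6L\mid U]=s-\sum_ig(su_i)$, where $g(t)=t-f(t)$ is increasing and $0\le g(t)\le t^2$. The terms of this sum are negatively correlated. Indeed, $u_2/(1-u_1)$ is independent of $u_1$, so $\E[g(su_2)\mid u_1]$ decreases with $u_1$. Hence
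\[
\Var(6L)\le6s+d\E(su_1)^4\le6s+24s^4/d^3\le7s.
\]
So with high probability $6L=\xi(s)+O(\sqrt s)$ and $L=O(s)$. Apply Theorem~\ref{thm:count} with $M=d$, and output the $\hat s\in[0,d/10]$ minimizing $\abs{\xi(\hat s)-6\widehat L}$. Then $\abs{\hat s-s}\le4\abs{6\widehat L-\xi(s)}$, which gives both bounds.
\end{proof}

When $d$ is very large, the filter removes the factor $\log d$.

\begin{lemma}\label{lem:dim}
Suppose $\Abs\alpha^2=\Abs\beta^2=\Lambda\le d^{2/3}$, $j\ge2$, and $\max\{j^3,\Lambda^2/d\}\le D\le d$. With $O(j\log D)$ qubits, they can estimate $s$ with high probability to error $O((d/D)^{1/4}\sqrt s+\sqrt{d/j})$.
\end{lemma}

\begin{proof}
Apply the $D$-filter, and again write $\alpha,\beta$ for the rotated amplitudes. By \eqref{eq:filter}, \eqref{eq:haar} and Cauchy--Schwarz,
\[
\E\abs S\le\gamma^4d+2\gamma^2\Lambda+2\Lambda^2/d\le5D.
\]
Fix a large $M=\Theta(D)$. Abort if $\abs S>M$, and otherwise pad to $M$ pairs with $\ket{00}$. Given $U$, the number $L$ of kept singlets is a sum of independent indicators, with mean
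\[
\frac{\gamma^2}2\sum_i\abs{\alpha_i-\beta_i}^2e^{-\abs{\alpha_i}^2-\abs{\beta_i}^2}=\frac{\gamma^2}2(s-r),\qquad
0\le r\le\sum_i\abs{\alpha_i-\beta_i}^2(\abs{\alpha_i}^2+\abs{\beta_i}^2).
\]
Since $s\le4\Lambda$, we have $\E r\le4s\Lambda/d\le8\sqrt s$. So with high probability $2L/\gamma^2=s+O(\sqrt s/\gamma)$ and $L=O(\gamma^2s)$. By Theorem~\ref{thm:count}(a), the estimate $2\widehat L/\gamma^2$ has error $O(\sqrt s/\gamma+\gamma^{-2}\sqrt{D/j})$, as claimed.
\end{proof}

\subsection{A protocol with few qubits}

\begin{theorem}\label{thm:few}
Let $1\le j\le1/\eps$ be an integer. With $O((j-1)\log\min\{d,1/\eps\})$ qubits, $\F$ and $\T$ can be estimated to error $\eps$ using, respectively,
\[
O\Bigl(\frac1{\eps^2}+\frac1\eps\sqrt{\frac dj}\Bigr)\qquad\text{and}\qquad
O\Bigl(\frac1{\eps^2}\Bigl(1+\min\Bigl\{\sqrt{\frac dj},\frac d{j^2}\Bigr\}\Bigr)\Bigr)\qquad\text{samples}.
\]
\end{theorem}

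Put $z=\langle\varphi|\psi\rangle$. For $\abs\omega=1$, let $s(\omega)=\Lambda\Abs{\varphi-\omega\psi}^2=2\Lambda(1-\re(\omega z))$. The protocol is Algorithm~\ref{alg}.

\begin{algorithm}[htp]
\caption{Distributed estimation of fidelity and trace distance.}\label{alg}
\begin{algorithmic}[1]
\State Prepare nine copies each of $\coh{\sqrt\Lambda\varphi}$ and $\coh{\sqrt\Lambda\psi}$ by splitting coherent states of mean photon number $9\Lambda$.
\State Estimate $s(1)$ and $s(-i)$. Set $\hat z=\bigl(1-\frac{\hat s(1)}{2\Lambda}\bigr)+i\bigl(1-\frac{\hat s(-i)}{2\Lambda}\bigr)$ and $\widehat\F=\abs{\hat z}$.
\State If $\abs{\hat z}\le1/2$, set $\widehat\T=\sqrt{1-\abs{\hat z}^2}$.
\State Otherwise estimate $s(\omega)$ for $\omega=\overline{\hat z}/\abs{\hat z}$, and clip the estimate to $[0,2\Lambda]$. Set $\hat\chi=\sqrt{\hat s(\omega)/\Lambda}$ and $\widehat\T=\hat\chi\sqrt{1-\hat\chi^2/4}$.
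\end{algorithmic}
\end{algorithm}

\begin{proof}
\textbf{Correctness.} Suppose each $s$ is estimated to error $O(a\sqrt s+b)$, with a constant independent of $\Lambda$. Then $\abs{\hat z-z}=O(a/\sqrt\Lambda+b/\Lambda)$. For fidelity it therefore suffices to take
\begin{equation}\label{eq:LF}
\Lambda=O(a^2/\eps^2+b/\eps).
\end{equation}

For trace distance, let $\eta=(a+\sqrt b)/\sqrt\Lambda$ be small, so that $\abs{\hat z-z}=O(\eta)$. If $\abs{\hat z}\le1/2$, Line~3 has error $O(\eta)$. Otherwise $\omega$ is within $O(\eta)$ of $\bar z/\abs z$, and so
\[
\sqrt{s(\omega)/\Lambda}=\chi+O(\eta),\qquad\chi=\sqrt{2-2\F}\in[0,\sqrt2].
\]
For $\hat s\ge0$, the inequality $\abs{\hat s-s}\le a\sqrt s+b$ implies $\abs{\sqrt{\hat s}-\sqrt s}\le a+\sqrt b$. Hence $\hat\chi=\chi+O(\eta)$. Finally, $\T=\chi\sqrt{1-\chi^2/4}$ is $1$-Lipschitz in $\chi$ on $[0,\sqrt2]$. It therefore suffices to take
\begin{equation}\label{eq:LT}
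\Lambda=O((a^2+b)/\eps^2).
\end{equation}

\textbf{Complexity.} First let $j\le d^{1/3}$. Take $b=\sqrt{d/j}$ and $a=\max\{1,(d\eps^3)^{1/4}\}$. As $j\le1/\eps$, we have $a^2\le1+\eps b$. So \eqref{eq:LF} and \eqref{eq:LT} give the claimed sample bounds, and in both cases $\Lambda=O(\sqrt d/\eps^2)$. These values of $a,b$ are achieved as follows.
\begin{itemize}
\item If $j=1$, Lemma~\ref{lem:bright}(a) uses no qubits.
\item If $d\le\eps^{-3}$ or $\Lambda>d^{2/3}$, then $d=O(\eps^{-12})$, and Lemma~\ref{lem:bright}(a) is within budget.
\item Otherwise use Lemma~\ref{lem:dim} with $D=\max\{\eps^{-3},\Lambda^2/d\}$, which is at most $d$ and is $O(\eps^{-4})$.
\end{itemize}

Now let $j>d^{1/3}$, so that $d\le\eps^{-3}$. For fidelity, the first case with $\lfloor d^{1/3}\rfloor$ in place of $j$ already uses $O(1/\eps^2)$ samples. For trace distance, replace $j$ by $\min\{j,\lfloor\sqrt d\rfloor\}$ and use Lemma~\ref{lem:bright}(b), with $a=\sqrt d/j$ and $b=a^2$.
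\end{proof}

\section{Optimality}\label{sec:opt}

\begin{theorem}\label{thm:lower}
Let $\kappa=1$ for $\F$ or $\F^2$, and $\kappa=2$ for $\T$. A protocol that estimates the quantity to error $\eps$ with $q$ qubits needs
\begin{equation}\label{eq:lower}
N=\Omega\Bigl(\frac1{\eps^2}+\frac{\sqrt{d\bar q}}{(\eps\bar q)^\kappa}\,e^{-O(\eps\bar q)}\Bigr)\quad\text{samples, where }\bar q=q+1.
\end{equation}
\end{theorem}

\subsection{Analytic continuation of the hard instances}

Fix $0<\mu\le1$. For real $\abs w\le\mu$, let $\mathcal N_w$ be the centered circular complex Gaussian law of $(x,y)\in\CC^2$ with covariance $\Sigma=\bigl(\begin{smallmatrix}\mu&w\\w&\mu\end{smallmatrix}\bigr)$. Define the two-mode state
\[
\sigma_w=\E_{\mathcal N_w}\proj{\mathrm c(x)}\otimes\proj{\mathrm c(\bar y)}.
\]
The conjugation of $y$ corresponds to transposing Bob's system.

\begin{lemma}\label{lem:analytic}
For $w_0\in[0,\mu]$, the map $w\mapsto\sigma_w$ has a trace-class holomorphic extension to the disc $\abs{w-w_0}\le1/10$, on which $\Abs{\sigma_w}_1\le1+34\abs{w-w_0}^2$.
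\end{lemma}

\begin{proof}
Put $\nu=1+\mu$, $H=\nu^2-w^2$, $E=H-\nu$, $g=E/H$ and $h=w/H$. Then $\det(I+\Sigma)=H$ and $\Sigma(I+\Sigma)^{-1}=\bigl(\begin{smallmatrix}g&h\\h&g\end{smallmatrix}\bigr)$. For $u,v\in\CC^2$ and real $\abs w\le\mu$, a Gaussian integral gives
\begin{align*}
e^{(\Abs u^2+\Abs v^2)/2}\bra{\mathrm c(u)}\sigma_w\coh v
&=\E e^{-\abs x^2-\abs y^2+\bar u_1x+\bar u_2\bar y+v_1\bar x+v_2y}\\
&=H^{-1}e^{g(\bar u_1v_1+\bar u_2v_2)+h(\bar u_1\bar u_2+v_1v_2)}.
\end{align*}
These are also the matrix elements of
\[
\frac1H\sum_{k,l\ge0}g^{k+l}f_{kl}f_{kl}^{\mathsf T},\qquad
f_{kl}=\sum_{t\ge0}h^t\sqrt{\tbinom{k+t}t\tbinom{l+t}t}\,\ket{k+t,l+t}.
\]
We take this series as the extension. Since $\sum_k\binom{k+t}t\abs g^k=(1-\abs g)^{-t-1}$, it converges locally uniformly in trace norm wherever $\abs g+\abs h<1$, and there
\begin{equation}\label{eq:norm}
\Abs{\sigma_w}_1\le\frac1{\abs H}\cdot\frac1{(1-\abs g)^2-\abs h^2}=\frac{\abs H}{(\abs H-\abs E)^2-\abs w^2}.
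\end{equation}

Write $w=w_0+\zeta$ with $\abs\zeta\le1/10$. Then $E=E_0-2w_0\zeta-\zeta^2$, where $E_0=\mu+\mu^2-w_0^2\ge\mu\ge w_0^2$. From $\sqrt{1+t}\le1+t/2$,
\[
\abs{E_0-2w_0\zeta}\le E_0-2w_0\re\zeta+2\abs\zeta^2.
\]
Hence $\abs E\le\re E+4\abs\zeta^2$. As $\abs H\ge\nu+\re E$, we get
\[
\abs H-\abs E\ge\nu-4\abs\zeta^2>\abs w,
\]
which is the convergence condition. Let $J=\nu^2-\abs w^2\ge0.9$. The last denominator in \eqref{eq:norm} is at least $J-16\abs\zeta^2\ge0.74$. Also $\abs H^2=J^2+4\nu^2(\im w)^2$, so $\abs H\le J+9\abs\zeta^2$. The ratio is at most $1+25\abs\zeta^2/0.74\le1+34\abs\zeta^2$.
\end{proof}

\subsection{Polynomial approximation of protocols}

Draw $\alpha,\beta\in\CC^d$ with independent coordinate pairs $(\alpha_i,\beta_i)\sim\mathcal N_w$. We also allow the first pair to be fixed to real values independent of $w$. Let $\mathcal E$ be the channel that measures the photon number, keeps $N$ particles if there are that many, and otherwise outputs $\ket0^{\otimes N}$. Alice and Bob apply $\mathcal E$ to $\coh\alpha$ and $\coh\beta$, and then run a $q$-qubit protocol that accepts or rejects. Let $p(w)$ be the acceptance probability.

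\begin{lemma}\label{lem:poly}
Suppose $\bar q\le d/100$, and set
\[
R=\sqrt{\bar q/d},\qquad r=\min\{\mu/2,R/e\},\qquad k=\lfloor41\bar q/\ln(R/r)\rfloor.
\]
Let $(w_0,\kappa)$ be $(\mu/2,1)$ or $(\mu,2)$. If $0<\Delta\le r/2$ and $\abs{p(w_0)-p(w_0-\Delta)}\ge1/5$, then $k^\kappa\Delta\ge r/20$.
\end{lemma}

\begin{proof}
By teleportation, the protocol is an LOCC measurement $\{A,I-A\}$ on its averaged input $\rho_w$ together with a state $\Phi$ of $q$ EPR pairs. Let $\Gamma$ denote transposition on Bob's side. Both POVM elements are separable, so $0\le A^\Gamma\le I$. Moreover,
\[
p(w)=\tr\bigl[A^\Gamma(\rho_w^\Gamma\otimes\Phi^\Gamma)\bigr],\qquad\Abs{\Phi^\Gamma}_1=2^q.
\]
Transposing the output of $\mathcal E$ on $\coh\beta$ gives its output on $\coh{\bar\beta}$. So $\rho_w^\Gamma$ is the image under $\mathcal E\otimes\mathcal E$ of at most $d$ copies of $\sigma_w$ and possibly a fixed state. Channels contract the trace norm. By Lemma~\ref{lem:analytic}, $p(w_0+\zeta)$ extends holomorphically to $\abs\zeta\le R$, with modulus at most $2^qe^{34dR^2}\le e^{35\bar q}$.

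Let $P(\zeta)$ be its Taylor polynomial of degree $k$, which has real coefficients. By Cauchy's estimates, the error of $P$ for $\abs\zeta\le r$ is at most
\[
e^{35\bar q}\frac{(r/R)^{k+1}}{1-1/e}\le\frac{e^{-6\bar q}}{1-1/e}<0.01.
\]
For $w\in[0,\mu]$, $p(w)$ is a probability. Thus $\abs P\le1.01$ on $[-r,r]$ when $\kappa=1$, and on $[-r,0]$ when $\kappa=2$. The inequalities of Bernstein and Markov, respectively, give $\abs{P'}\le2.02k^\kappa/r$ on $[-r/2,0]$. The claim follows because $\abs{P(0)-P(-\Delta)}\ge0.18$.
\end{proof}

\subsection{Lower bounds for trace distance and fidelity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~\ref{thm:wz} gives $N=\Omega(1/\eps^2)$; in particular, $N$ is large. The second term of \eqref{eq:lower} is at most $\eps^{-\kappa}\sqrt{d/\bar q}$, so we may assume that $d/\bar q$ exceeds a large constant.

\textbf{Instances for fidelity.} If $d\le\eps^{-2}$ or $N\ge d/4$, then $N=\Omega(\sqrt d/\eps)$ and we are done. Otherwise take $\mu=4N/d$ and $w_0=\mu/2$, with all coordinates random. By Chebyshev's inequality, with high probability
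\[
\frac{\Abs\alpha^2}{\mu d}=1+O(\eps),\qquad\frac{\Abs\beta^2}{\mu d}=1+O(\eps),\qquad\frac{\alpha^\dagger\beta}{\mu d}=\frac w\mu+O(\eps).
\]
So the normalized vectors have $\F^2=(w/\mu)^2+O(\eps)$. Take $\Delta=C_2\eps\mu$ for a large constant $C_2$. An $\eps$-estimate of $\F$ or $\F^2$ then distinguishes $w_0$ from $w_0-\Delta$.

\textbf{Instances for trace distance.} Fix $\alpha_1=\beta_1=\sqrt{2N}$. Take $w_0=\mu=\min\{1,N/d\}$ and $\Delta=72\eps^2N/d$. If $\Delta>1$, then $N=\Omega(d/\eps^2)$ and we are done. Otherwise $\Delta\le\mu$. At $w_0$ we have $\alpha=\beta$, so $\T=0$. At $w_0-\Delta$ we have $\E\Abs{\alpha-\beta}^2=2\Delta(d-1)$. With high probability, $\Abs{\alpha-\beta}^2\ge\Delta d$ and $\Abs\alpha^2,\Abs\beta^2\le4N$. Lagrange's identity, keeping only the terms with $i=1$, gives
\[
\T^2=\frac{\sum_{i<l}\abs{\alpha_i\beta_l-\alpha_l\beta_i}^2}{\Abs\alpha^2\Abs\beta^2}\ge\frac{2N\cdot\Delta d}{16N^2}=9\eps^2.
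\]
So an $\eps$-estimate of $\T$ distinguishes the two cases.

\textbf{Applying the approximation.} In both constructions, $\Abs\alpha^2,\Abs\beta^2\ge2N$ with high probability, and then $\mathcal E$ supplies $N$ copies except with probability $O(1/N)$. Thresholding the estimate gives a protocol with $\abs{p(w_0)-p(w_0-\Delta)}\ge1/5$. In both, $\Delta=\Theta(\eps^\kappa N/d)$, and $\mu=\Theta(N/d)$ unless $\mu=1$.

Suppose $r=R/e$. Then $k\le41\bar q$, and either $\Delta>r/2$ or Lemma~\ref{lem:poly} applies. Either way $\Delta=\Omega(R/\bar q^\kappa)$, which says that $N=\Omega(\sqrt{d\bar q}/(\eps\bar q)^\kappa)$.

Otherwise $r=\mu/2<R/e$. Then $\mu<1$, so $r=\Theta(N/d)$ and $\Delta=O(\eps^\kappa r)\le r/2$. Lemma~\ref{lem:poly} gives $k=\Omega(1/\eps)$, so
\[
1\le\ln(R/r)=O(\eps\bar q).
\]
Hence $\eps\bar q=\Omega(1)$ and $N=\Omega(dr)=\Omega(\sqrt{d\bar q}\,e^{-O(\eps\bar q)})$. This again implies \eqref{eq:lower}.
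\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $y=\eps(q+1)$, \eqref{eq:lower} gives
\[
\frac d{\eps N^2}\le O(y^{2\kappa-1})\,e^{O(y)}\le e^{O(y)}-1.
\]
Thus $\Q_X+1=\Omega(B)$ for all three quantities. Upper bounds for $\F$ carry over to $\F^2$ by halving $\eps$.

\emph{Item 1.} For $N\le\sqrt d$ we have $B\ge\eps^{-1}\log(1/\eps)$. So the additive $1$ can be dropped, and the bound of Theorem~\ref{thm:many} is $O(B)$.

\emph{Item 2.} Let $j=\lceil C_3d/(\eps N)^2\rceil$ for a large constant $C_3$. If $j\le1/\eps$, then Theorem~\ref{thm:few} uses at most $N$ samples, and $j-1=O(B)$ because $d/(\eps N^2)=O(1)$. Otherwise $B=\Omega(1/\eps)$, and Theorem~\ref{thm:many} uses $O(B+\eps^{-1}\log(1/\eps))=O(B\log(1/\eps))$ qubits.

\emph{Item 3.} Take $j=\lceil\sqrt d\rceil$ for $\T$ and $j=\lceil d\eps^2\rceil$ for $\F$. Use Theorem~\ref{thm:few} if $j\le1/\eps$, and Theorem~\ref{thm:wz} otherwise.

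\emph{Item 4.} Take $j=1$ in Theorem~\ref{thm:few} and $q=0$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}

We extended the $\Theta(1/\eps^2)$ sample bound for pure-state closeness estimation to a trade-off with quantum communication. It is tight for both measures when $N\le\sqrt d$ or $q=0$, and nearly tight for fidelity everywhere. Three questions remain.
\begin{enumerate}
\item What is the trade-off for trace distance when $N>\sqrt d$? For example, with $N=\Theta(1/\eps^2)$ and $\eps\le d^{-1/2}$, our bounds are $\Omega(d^{1/3})$ and $O(\sqrt d\log d)$ qubits.
\item Is the factor $\log(1/\eps)$ in the bound for fidelity necessary?
\item Can the same trade-offs be achieved with local running time polynomial in $N$ and $\log d$?
\end{enumerate}

\end{document}
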